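# Stable Critic Designs Using Deterministic Forecasts: How Many Are Needed to Serve Every Critic?

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-sample method adapts a linear Critic stably under any distribution of training states, but needs a second random successor at every step. Werbos's design HDP0 replaces that successor by one deterministic forecast. This paper asks how many forecasts are needed. The forecasts and their weights may be chosen with full knowledge of the plant, but before the Critic. We require stable mean learning dynamics for every linear Critic, and for every training distribution whose density relative to the stationary law varies by at most a factor ρ.

Consider a stable linear Gaussian plant, controllable from its noise with index ν, and a discount factor γ. As ρ grows, the number needed is (ρ/4)(γ² + γ⁴ + … + γ^{2ν}) to leading order, with only the last term of the sum in doubt when ν ≥ 2. The size of the noise plays no role. The worst case over these plants is asymptotic to ρ/(4r(2+r)), where r > 0 is the interest rate. We also treat nonlinear plants with square-integrable transition densities, and finite state spaces.

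## 1. Introduction

Werbos [1] set two tests for a method of Critic adaptation. It should have the correct equilibrium on noisy plants, and it should be stable on deterministic linear plants for every schedule of training states. Ordinary Heuristic Dynamic Programming (HDP, or TD(0)) fails the second test, and its Galerkin version fails the first. Baird's two-sample method [2] passes both, at the price of extra noise.

The first recommendation of [1] is a design called HDP0. It computes the error from the observed next state, but computes the direction of learning from a deterministic forecast. HDP0 also passes both tests. This paper studies how far its stability can be extended to noisy plants and general linear Critics. We allow any number k of forecasts, located anywhere, with weights of either sign and a state-dependent learning rate.

Let k(ρ) be the least number of forecasts which gives stability for every linear Critic, when the training density may vary by a factor ρ > 1. Section 2 gives the exact definition. Throughout, r > 0 and

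$$\gamma=\frac1{1+r},\qquad H_t=\gamma^2+\gamma^4+\dots+\gamma^{2t},\qquad H_\infty=\frac1{r(2+r)},\qquad \theta=\frac{\sqrt\rho-1}{\sqrt\rho+1}.$$

On a deterministic plant, one forecast suffices for every ρ. On every stable linear Gaussian plant controllable from its noise with index ν, we prove

$$H_{\max(\nu-1,\,1)}\ \le\ \liminf_{\rho\to\infty}\frac{4k(\rho)}{\rho}\ \le\ \limsup_{\rho\to\infty}\frac{4k(\rho)}{\rho}\ \le\ H_\nu. \tag{1}$$

For noise of full rank, ν = 1 and k(ρ) ∼ γ²ρ/4. The same holds for nonlinear plants with an atomless stationary law and a square-integrable transition density.

For the worst linear plant of the above kind, in any dimension, we prove for every ρ > 1 and r > 0 that

$$\frac{\rho\,\theta^8}{4r(2+r)}-\frac{\sqrt\rho}{2}\ \le\ \sup_{\text{plants}}k(\rho)\ \le\ \frac{(\rho+1)^2}{4\rho\,r(2+r)}+1. \tag{2}$$

The ratio of these bounds tends to one as ρ → ∞. For each fixed ρ > 1, both have order 1/r as r → 0. Thus no fixed number of forecasts survives either arbitrary training distributions or a vanishing interest rate. Both are part of the setting of [1].

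Section 2 reviews earlier work and specifies the designs. Section 3 proves the lower bounds, and section 4 interprets them. Section 5 constructs designs which attain the upper bounds, and treats finite state spaces.

As in [1], angle brackets denote expectation and ∂ₜ denotes a time derivative. All statements concern the mean dynamics obtained with infinitely small learning rates. All functions are Borel measurable.

## 2. Critic Designs Based on Forecasts

### 2.1. Earlier Work

Linear TD(0) is stable under the stationary distribution and can diverge under other distributions [2,3]. Later remedies learn a second weight vector [4], reweight the states [5], or choose special features [6]. The designs studied here keep one weight vector and accept any features. Their equilibria are oblique projections in the sense of Scherrer [7]. Wan et al. [8] plan with a model of the expected next feature vector; such a model belongs to one particular Critic. We know of no earlier lower bound on the number of forecasts needed for stability.

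The closest mathematical problem is spectral sparsification [10–12], which replaces a graph or Markov chain by a sparse one. Its error is measured in an energy norm, and the horizon does not enter the size of the sparsifier. Here the error must be compared with the Bellman error itself, and the horizon does enter.

Several ingredients below are borrowed. Replacing random successors by frozen ones is the idea of PEGASUS [9]. The rapid switching in Lemma 1 is the standard device of relaxed controls [15]. The sum over indicator functions in section 3.4 adapts the elementary trace bound for expanders [13]. Section 5.5 uses sampling by leverage [10] and the theorem of Marcus, Spielman and Srivastava [14].

### 2.2. Specification of the Designs

The Action network is held fixed, so the plant is x′ = f(x,w), with x in ℝⁿ and independent noise w. Let π be a stationary law, and let ‖·‖ be the norm of L²(π). Define

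$$Pv(x)=\langle v(x')\rangle,\qquad L=I-\gamma P.$$

Stationarity gives ‖Pv‖ ≤ ‖v‖, and hence ‖Lv‖ ≥ (1−γ)‖v‖.

The Critic is Ĵ = ΣWᵢφᵢ, with finitely many bounded features φᵢ. We assume that the true J has this form, with weights W\*, and write v = Ĵ − J. The usual error e = U(x) + γĴ(x′) − Ĵ(x) then has mean −Lv(x).

A **k-forecast design** changes Wᵢ in proportion to e·Bφᵢ(x), where

$$Bv(x)=\alpha(x)\Big[v(x)-\sum_{j=1}^k\beta_j(x)\,v\big(y_j(x)\big)\Big]. \tag{3}$$

Here α > 0, the βⱼ are real, and α(1+Σ|βⱼ|) is integrable under π. We take yⱼ(x) ≠ x. In our constructions, a forecast equal to x is merged into α, which remains positive.

HDP is the case k = 0. HDP0 has k = 1, α = 1, β₁ = γ and y₁ = ⟨x′⟩. The class also contains quadrature rules, mixtures of HDP with HDP0, and reweightings of the states. Every such design has the correct equilibrium, because Bφᵢ(x) does not depend on the noise in e.

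Let the training states have a density relative to π whose values differ by at most a factor ρ. After rescaling time, we may represent it by a function D with 1 ≤ D ≤ ρ. For Λ = ½|W−W\*|², the Liapunov function used in section 7.3 of [1], we have

$$\partial_t\Lambda=-\mathcal E(D,v),\qquad \mathcal E(D,v)=\int D\,(Lv)\,(Bv)\,d\pi. \tag{4}$$

Call the design **ρ-stable** if 𝓔(D,v) ≥ 0 for all such D and all bounded v. Let k(ρ) be the least k for which a ρ-stable design exists.

This definition does not depend on a preference for Λ. If the design is ρ-stable, then Λ never increases, for any Critic, even when D changes with time. If 𝓔(D,v) < 0, then the one-weight Critic with feature v diverges exponentially under the fixed density D.

That feature can be taken smooth. Approximate v boundedly by smooth functions, almost everywhere for π and for the laws of the yⱼ. Dominated convergence then applies to equation 4.

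### 2.3. Description of the Plants

A plant has **continuous noise** if the law of x′ given x has no atoms, for almost every x.

A plant has **delay ν** if there are real functions z₁,…,z_ν of the state such that, for every x, the law of z₁(x′) has no atoms and

$$z_{t+1}(x')=z_t(x)\quad\text{almost surely},\qquad 1\le t<\nu. \tag{5}$$

Thus a new random number is carried, unchanged, through ν successive states. Such a plant has continuous noise.

A **linear plant** will mean x′ = Ax + w with w ∼ N(0,Q), where the eigenvalues of A lie inside the unit circle and the stationary covariance is nonsingular. Its **index** ν is the least t for which

$$G_t=\sum_{j<t}A^jQ(A^j)^T$$

is nonsingular. This is the controllability index of the noise input.

A **plant with a density** is one for which π has no atoms, and the transition law has a density relative to π which lies in L²(π⊗π). We assign it index ν = 1. Its operator P is Hilbert–Schmidt, and hence compact.

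## 3. Which Designs Cannot Be Stable?

### 3.1. Introduction and Summary

**Theorem 1.** *Let ρ > 1, and suppose that a k-forecast design is ρ-stable.*

*(a) If the plant has continuous noise, then*

$$k\ \ge\ \frac\rho4\,\big(\theta^2-1+\gamma\big)_+^2 .$$

*(b) If the plant has delay ν ≥ 2, then*

$$k\ \ge\ \frac\rho4\,\theta^8H_{\nu-1}-\frac{\sqrt\rho}2 .$$

*(c) Every linear plant of index ν has delay ν.*

Here t₊ = max(t,0). Since θ → 1 as ρ → ∞, this gives the lower bound in equation 1. A shift register of length ν, driven by scalar Gaussian noise, is a linear plant of index ν. Letting ν grow gives the lower bound in equation 2.

For example, when γ ≥ 0.9 and ρ = 36, part (a) already excludes HDP0 on every plant with continuous noise.

### 3.2. A Warmup Example: The Quadratic Critic

Noise already causes trouble in the exact setting of [1], where Ĵ = xᵀCx, r = 0 and the average cost is known. Put M = C − C\* and Z = xxᵀ − AxxᵀAᵀ. Equations 71 and 75 of [1] give the following mean dynamics for HDP0:

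$$\langle\partial_tM\rangle=\operatorname{Tr}\big(M(Q-Z)\big)\,Z .$$

For a fixed x, the direction M = Z has growth rate Tr(QZ) − Tr(Z²). The stationary mean of Z is Q. If Q ≠ 0, some x therefore has Tr(QZ) > 0. Scaling that x toward zero makes the growth rate positive.

This defect can be cured by subtracting Q from the direction Z, a correction special to quadratic Critics. The rest of this section concerns corrections which work for every Critic.

### 3.3. Lemma on Rapidly Varying Densities

For 1 ≤ a ≤ ρ, put b = (ρ+1−a)/ρ. A random variable D with values in {1,ρ} and mean a has ⟨1/D⟩ = b. Define

$$\Phi_a(u,g)=\frac{(u+g)^2}{4b}-\frac{a\,(u-g)^2}{4}.$$

Let Φ be the minimum of Φₐ over the three values a = √ρ, a = ρ+1−√ρ and a = (ρ+1)/2. These values give, respectively,

$$\Phi(u,g)\le u^2/\theta^2, \tag{6}$$

$$\Phi(u,g)\le \tfrac12(\rho+1)\,ug-\tfrac14\rho\theta^2g^2, \tag{7}$$

$$\Phi(u,g)\le \frac{\sqrt\rho}{1-\theta^4}\,(g-\theta^2u)(u-\theta^2g)\ \le\ \sqrt\rho\;u\,(g-\theta^2u). \tag{8}$$

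For equation 6, put z = (g−u)/2. Cauchy–Schwarz gives (u+z)²/b − az² ≤ u²/(b−1/a). Here b − 1/a = (1−1/√ρ)² ≥ θ².

For equation 7, expansion gives Φₐ = ½(ρ+1)ug − ¼(√ρ−1)²(u²+g²), and (√ρ−1)² ≥ ρθ².

For equation 8, Φₐ equals [4ρ(u+g)² − (ρ+1)²(u−g)²]/(8(ρ+1)). Factoring this difference of squares gives the middle expression. The last inequality follows from u − θ²g = (1−θ⁴)u − θ²(g−θ²u).

**Lemma 1.** *Suppose that the plant has continuous noise and the design is ρ-stable. Then for every bounded v,*

$$\int\alpha\;\Phi\big(Lv,\;Bv/\alpha\big)\,d\pi\ \ge\ 0. \tag{9}$$

*Proof.* Write u = Lv and g = Bv/α, and fix K > 0. Where |g(x)| ≤ K, let a(x) be a value attaining the minimum in Φ(u(x),g(x)). Elsewhere let a(x) = 1, so that Φₐ = ug.

Divide ℝⁿ into dyadic cubes of side 2⁻ᵐ, and give each cube an independent uniform random number in [0,1]. Set D(x) = ρ if the number of the cube containing x is below (a(x)−1)/(ρ−1). Otherwise set D(x) = 1. Define

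$$\zeta(x)=\frac{u(x)+g(x)}2\Big(\frac1{b(x)D(x)}-1\Big).$$

This function is bounded uniformly in m. At each x, direct calculation gives

$$\langle\zeta\rangle=0,\qquad \big\langle D\,(u+\zeta)(g+\zeta)\big\rangle=\Phi_a(u,g).$$

For every outcome of the random numbers, stability gives

$$0\le\mathcal E(D,v+\zeta)=\int\alpha D\,\big(u+\zeta-\gamma P\zeta\big)\Big(g+\zeta-\sum_j\beta_j\,\zeta(y_j)\Big)d\pi .$$

Take expectations and let m → ∞, first for a fixed x. The mean square of Pζ(x) is at most a constant times the probability that two independent successors of x lie in the same cube. This tends to zero because the noise is continuous. For large m, every yⱼ(x) lies outside the cube of x. Then ζ(yⱼ(x)) has mean zero and is independent of D(x) and ζ(x).

The expected integrand therefore tends to αΦₐ(u,g). It is bounded in absolute value by a constant times α(1+Σ|βⱼ|). Dominated convergence gives

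$$\int_{|g|\le K}\alpha\,\Phi(u,g)\,d\pi+\int_{|g|>K}\alpha\,ug\,d\pi\ \ge\ 0 .$$

As K → ∞, the second integral vanishes. The first tends to the integral in equation 9, by monotone convergence applied to α(u²/θ² − Φ) ≥ 0. QED.

From now on, normalize α so that ∫α dπ = 1. A bar will denote an average under α dπ.

We will sum equation 9 over countable families of test functions vᵢ, and then refine the families. In each case Σvᵢ(x)² is bounded uniformly in x and in the refinement. By Jensen's inequality, so is Σ(Lvᵢ(x))². Equation 6 then justifies exchanging sums and integrals. It also lets us apply Fatou's lemma to conclude:

$$\text{the average of }\ \limsup_{m\to\infty}\ \sum_i\Phi\big(Lv_i,\;Bv_i/\alpha\big)\ \text{ is nonnegative.} \tag{10}$$

### 3.4. Plants With Continuous Noise

We use two tests. The first shows that the forecasts must carry a substantial total weight. The second shows that this weight must be spread thinly.

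Put β = Σβⱼ. For v = 1 we have u = 1−γ and g = 1−β. The middle expression in equation 8 is concave in g, and its larger root is u/θ². Lemma 1 and Jensen's inequality give

$$\bar\beta\ \ge\ 1-(1-\gamma)/\theta^2. \tag{11}$$

Next take the indicator functions of all dyadic cubes of side 2⁻ᵐ. We may merge coincident forecasts, so that those with nonzero weight are distinct. Fix x. For large m, the state x and these forecasts lie in different cubes.

For the cube containing yⱼ, we have g = −βⱼ and u → 0. Apply equation 7 to these cubes. Over all other cubes, Σu² → 1, the whole limit coming from the cube of x. Apply equation 6 to them. Equation 10 gives

$$0\ \le\ \frac1{\theta^2}-\frac{\rho\theta^2}4\;\overline{\sum_j\beta_j^2}.$$

By Cauchy–Schwarz, it follows that $\bar\beta^{\,2}\le 4k/(\rho\theta^4)$. Together with equation 11, this proves part (a).

### 3.5. Plants With Delay

#### 3.5.1. Construction of the Tests

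The tests now follow a random number as it passes through the delay. Put T = ν−1, and define

$$d_t=\gamma^{t+1}/H_T,\qquad h_t=\sum_{j=t}^T\gamma^{j-t}d_j\quad(1\le t\le T),\qquad h_{T+1}=0 .$$

Then

$$h_1=1,\qquad h_t-\gamma h_{t+1}=d_t,\qquad \sum_td_t^2=\gamma^2/H_T. \tag{12}$$

Call the dyadic intervals of length 2⁻ᵐ *letters*. Let ℓₜ(x) be the letter containing zₜ(x). Call a state *simple* if its ν letters are all different.

Under π, the numbers z₁,…,z_ν are almost surely distinct. Indeed, by stationarity and equation 5 they are successive values of z₁, and each has an atomless law given the past. Hence almost every x is simple for all large m.

For letters s and q, define

$$v_{s,q}(x)=\begin{cases}h_t&\text{if $x$ is simple and }(\ell_t(x),\ell_{t+1}(x))=(s,q)\text{ for some }t\le T,\\[2pt]0&\text{otherwise,}\end{cases}$$

and let $v_q=\sum_s v_{s,q}$. A simple state contains q at most once. Consequently, **for each state and each q, at most one of the functions $v_{s,q}$ is nonzero.** The sum of squares over either family is at most Σhₜ², so equation 10 applies to both.

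#### 3.5.2. Evaluation at One State

Fix a simple x, and write ℓₜ = ℓₜ(x). Let p(s) be the probability that the new letter ℓ₁(x′) is s. Let ε be the probability that x′ is not simple. As m → ∞, both max p(s) and ε tend to zero.

Equation 5 gives the following complete list of the values u = Lv(x).

1. For $v_{s,q}$ with (s,q) = (ℓₜ,ℓₜ₊₁), and for $v_q$ with q = ℓₜ₊₁, we have u = hₜ − γ(1−ε)hₜ₊₁. This tends to dₜ.
2. For $v_{s,\ell_1}$ we have |u| ≤ p(s). The sum of these squares tends to zero.
3. For $v_{\ell_1}$ we have u = −γ(1−ε), which tends to −γ.
4. For every other test, u = 0.

We need g = Bv(x)/α(x) only in cases 2 and 3. Those tests vanish at x itself, and each forecast contributes to $v_{s,\ell_1}$ for at most one s. Thus at most k of the values of g in case 2 are nonzero.

For large m these values no longer change, since the letters have then separated all distinct numbers among the zₜ(x) and zₜ(yⱼ(x)). Call the values c₁(x),…,c_k(x), padding with zeros. The value of g in case 3 is their sum c(x). It is bounded by a constant times Σ|βⱼ|, so $\bar c$ exists.

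#### 3.5.3. Conclusions

For the family $v_{s,q}$, apply equation 7 to the tests in case 2 with g ≠ 0, and equation 6 to all others. Equations 10 and 12 give

$$\overline{\sum_ic_i^2}\ \le\ \frac{4\gamma^2}{\rho\,\theta^4H_T}. \tag{13}$$

For the family $v_q$, apply equation 8 in case 3 and equation 6 otherwise. This gives

$$0\le\frac{\gamma^2}{\theta^2H_T}-\gamma\sqrt\rho\,\big(\bar c+\theta^2\gamma\big),\qquad\text{so}\qquad-\bar c\ \ge\ \gamma\Big(\theta^2-\frac1{\theta^2\sqrt\rho\,H_T}\Big). \tag{14}$$

By Cauchy–Schwarz, $\bar c^{\,2}$ is at most k times the left side of equation 13. Therefore

$$k\ \ge\ \frac{\rho\theta^4H_T}4\Big(\theta^2-\frac1{\theta^2\sqrt\rho\,H_T}\Big)_+^2\ \ge\ \frac{\rho\theta^8H_T}4-\frac{\theta^4\sqrt\rho}2 .$$

This proves part (b).

### 3.6. Delay in Linear Plants

Let the index be ν. Choose a nonzero vector ξ in the kernel of $G_{\nu-1}$, where G₀ = 0. Then ξᵀAʲw = 0 almost surely for j ≤ ν−2. Since $G_\nu$ is nonsingular, $\xi^TA^{\nu-1}w$ has positive variance.

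Set $z_t(x)=\xi^TA^{\nu-t}x$. For 1 ≤ t < ν,

$$z_{t+1}(x')=z_t(x)+\xi^TA^{\nu-t-1}w=z_t(x).$$

Also, z₁(x′) is a nondegenerate Gaussian. This proves part (c). QED.

## 4. Interpretation of the Results in Section 3

The constant ρ/4 has a simple source. Suppose that the mean Bellman error at a state has size u, and that the forecasts make an error ξ. The contribution to stability is Du(u+ξ). Its least value is −ρξ²/4. Lemma 1 shows that, for large ρ, almost all of this loss can be realized, whatever the forecasts and learning rates.

Delay makes forecast errors larger relative to Bellman errors. By equation 12, a unit error in the value of a successor can be produced by small Bellman errors spread along its future. The ratio of their squares gives the factor $H_T$.

Two limits of the result should be kept in mind. First, the unstable Critic and density may vary on a fine scale. This is why the size of the noise does not appear. The theorem does not say that a typical Critic diverges.

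Second, the forecasts are chosen before the Critic, as in HDP0. The HDP02 and sailboat variants of [1] use the Critic's features, and are outside Theorem 1. Some such restriction is necessary. For a Critic with N weights, Carathéodory's theorem gives N+1 weighted forecasts at each state which reproduce its expected gradient exactly. Section 5.5 gives a statement which also applies to tailored forecasts.

## 5. New Designs Which Attain the Bounds

### 5.1. Introduction and Summary

**Theorem 2.** *For a linear plant of index ν, or a plant with a density (ν = 1),*

$$k(\rho)\le\frac{(\rho+1)^2}{4\rho}H_\infty+1\quad\text{for every }\rho>1,\qquad\qquad\limsup_{\rho\to\infty}\frac{4k(\rho)}\rho\le H_\nu .$$

*The designs use α = 1 and βⱼ = γ/k. They converge exponentially for every Critic whose features are linearly independent in L²(π).*

With Theorem 1, this proves equations 1 and 2. The forecast maps constructed here are measurable, and we make no claim that they are smooth or cheap to compute.

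### 5.2. A Sufficient Condition for Stability

Suppose that, for every v,

$$\|Bv-Lv\|\le\eta\,\|Lv\|,\qquad \eta\le\frac{2\sqrt\rho}{\rho+1}. \tag{15}$$

Put u = Lv. Since (D−1)(ρ−D) ≥ 0, we have the Kantorovich-type inequality

$$(\rho+1)\int Du^2\,d\pi\ \ge\ \|Du\|^2+\rho\|u\|^2\ \ge\ 2\sqrt\rho\,\|Du\|\,\|u\| .$$

Hence

$$\mathcal E(D,v)\ \ge\ \Big(\frac{2\sqrt\rho}{\rho+1}-\eta\Big)\|Du\|\,\|u\|\ \ge\ 0 .$$

If the bound on η is strict, then 𝓔 is at least a positive multiple of ‖v‖². Equation 4 then gives exponential convergence.

### 5.3. Lemma on Extracting Seeds From the State

The idea is to use the insignificant digits of the state as seeds for the forecasts.

**Lemma 2.** *For the plants of Theorem 2, $P^\nu$ is compact. For every k and every ε > 0 there is a map x ↦ (x̃, ω₁,…,ω_k) with two properties when x has law π:*

1. *The outputs are independent, x̃ has law π, and each ωⱼ is uniform on [0,1].*
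2. *For all v in L²(π), ‖Pv(x̃) − Pv(x)‖ ≤ ε‖v‖.*

*Proof.* For a linear plant, choose coordinates in which π = N(0,I). Then Gₜ = I − Aᵗ(Aᵗ)ᵀ. Thus the singular values of A are at most one, at least one is below one, and all those of $A^\nu$ are below one.

The scalar plant x′ = σx + √(1−σ²)w, with w standard normal, has eigenvalues σʲ on the Hermite polynomials. Its operator is compact for σ < 1 and is the identity for σ = 1. The singular value decomposition of $A^\nu$ therefore shows that $P^\nu$ is compact.

The same decomposition of A splits the coordinates into independent parts (xᵃ,xᵇ), with xᵇ atomless, such that

$$P=(I\otimes K)\,O .$$

Here O is the isometry induced by a rotation or reflection, and K is a compact operator on functions of xᵇ. A plant with a density has this form with xᵇ = x, K = P and O = I.

By compactness, there is a finite partition of the xᵇ space whose averaging operator Π satisfies ‖(I−Π)K‖ ≤ ε/2. On each cell of positive measure, the conditional law has no atoms. It can therefore be mapped measurably onto the product of itself with k uniform laws. Use these maps, leaving xᵃ unchanged. This gives property 1.

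The function (I⊗Π)Pv has the same value at x and x̃, and it differs from Pv by at most (ε/2)‖v‖ in norm. This gives property 2. QED.

### 5.4. Proof of Stability of the New Designs

Represent the plant as x′ = f(x,ω), with ω uniform on [0,1]. Take one forecast from each of k equal strata:

$$y_j(x)=f\Big(\tilde x,\ \frac{j-1+\omega_j}k\Big),\qquad\alpha=1,\qquad\beta_j=\gamma/k .$$

Let N_k(v) be the L² distance, under π and uniform ω, between v(f(x,ω)) and its average over the stratum containing ω. This is a seminorm, and it tends to zero as k → ∞ for each fixed v. Since stratification reduces conditional variance,

$$N_k(v)^2\ \le\ N_1(v)^2=\|v\|^2-\|Pv\|^2. \tag{16}$$

Given x̃, the forecasts are independent, and the average of the v(yⱼ) has mean Pv(x̃). Its conditional variance, averaged over x̃, is N_k(v)²/k. Lemma 2 therefore gives

$$\|Bv-Lv\|\ \le\ \gamma N_k(v)/\sqrt k+\varepsilon\|v\|. \tag{17}$$

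Now write v = Σ γᵗPᵗu, summed over t ≥ 0, where u = Lv. Equation 16 telescopes to give Σ N_k(Pᵗu)² ≤ ‖u‖². By the triangle inequality and Cauchy–Schwarz,

$$\gamma N_k(v)\ \le\ \sqrt{H_\infty}\;\|u\|. \tag{18}$$

If k > (ρ+1)²H_∞/(4ρ) and ε is small, equations 17 and 18 give equation 15 with a strict bound on η. This proves the first estimate of Theorem 2.

For the second, apply Cauchy–Schwarz only to the first ν terms:

$$\gamma N_k(v)\ \le\ \sqrt{H_\nu}\;\|u\|+\gamma^{\nu+1}N_k\big(P^\nu L^{-1}u\big).$$

The operator $P^\nu L^{-1}$ is compact. The seminorms N_k are bounded by ‖·‖ and tend to zero pointwise, so they tend to zero uniformly on compact sets. The last term is thus o(1)‖u‖ as k → ∞, uniformly in u.

It follows that, for every H′ > H_ν, the choice k = ⌈ρH′/4⌉ satisfies equation 15 strictly when ρ is large and ε is small. QED.

### 5.5. Extension to Finite State Spaces

A finite state has no unlimited supply of digits. Nevertheless, bounds of the same size hold.

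**Theorem 3.** *Let ρ > 1, and consider irreducible finite Markov chains.*

*(a) Every such chain has a ρ-stable design with at most 1 + 2(ρ+1)²H_∞/ρ forecasts per state, averaged uniformly over the states.*

*(b) If π is uniform and all transition probabilities are at most δ, there is a ρ-stable design whose number of forecasts at every state is at most*

$$\Big\lceil\frac{(\rho+1)^2}{4\rho}\big(\sqrt{H_\infty}+1+\sqrt\delta/r\big)^2\Big\rceil .$$

*(c) For every δ > 0 and every k < ρθ⁸H_∞/4 − √ρ/2, some chain satisfying the assumptions of (b) has no ρ-stable k-forecast design.*

The bounds in (b) and (c) are both asymptotic to ρ/(8r) as ρ → ∞, r → 0 and δ/r → 0. We do not claim that the average in (a) is optimal.

For a lookup-table Critic, ρ-stability says exactly that Λ never increases. Part (c) therefore limits every design of the form (3) which keeps that Liapunov function for this one Critic, including designs trained as in HDP02.

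#### 5.5.1. The Upper Bounds

We use Theorem 1.4 of [14] in the following form. Let Xᵢ be finitely many independent, finitely supported random vectors, with Σ⟨XᵢXᵢᵀ⟩ ⪯ σI and ⟨|Xᵢ|²⟩ ≤ τ. Then some outcome satisfies

$$\Big\|\sum_iX_iX_i^T\Big\|\ \le\ \big(\sqrt\sigma+\sqrt\tau\big)^2. \tag{19}$$

The published statement has Σ⟨XᵢXᵢᵀ⟩ = I. This form follows by scaling and adding short deterministic vectors.

At each state x, draw kₓ independent successors and give each weight γ/kₓ, with α = 1. Put v = L⁻¹u. Let Xₓ in L²(π) represent the functional

$$u\ \longmapsto\ \sqrt{\pi(x)}\,(Bv-Lv)(x).$$

Then ‖Bv−Lv‖² is the quadratic form of ΣXₓXₓᵀ. Also ⟨XₓXₓᵀ⟩ = Vₓ/kₓ, where Vₓ is the operator with quadratic form γ²π(x)Var(v(x′) | x). Equation 18 with k = 1 holds for any plant, and gives ΣVₓ ⪯ H_∞I.

For (a), put K = (ρ+1)²H_∞/ρ and kₓ = ⌈K max(1, Tr Vₓ/H_∞)⌉. The traces average at most H_∞, so the kₓ average at most 1 + 2K. Equation 19 with σ = τ = H_∞/K gives equation 15.

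For (b), each row of Pᵗ with t ≥ 1 has Euclidean norm at most √δ. Each row of L⁻¹ therefore has norm at most 1 + √δ/r. Since π is uniform, Tr Vₓ is γ² times the total variance of the row of L⁻¹ indexed by x′. Thus Tr Vₓ ≤ (1+√δ/r)². Take kₓ = k, and use equation 19 with σ = H_∞/k and τ = (1+√δ/r)²/k.

#### 5.5.2. The Lower Bound

Choose ν so that k < ρθ⁸H_{ν−1}/4 − √ρ/2. Let the states be the words of ν distinct letters from an alphabet of size d ≥ 3ν. A transition deletes the last letter and prepends a letter chosen uniformly from those then absent. This chain is irreducible and doubly stochastic. Its nonzero probabilities equal 1/(d−ν+1).

Suppose that ρ-stable k-forecast designs exist for arbitrarily large d. We first adapt Lemma 1. Draw pairs (D(x),ζ(x)) independently across states, with ⟨ζ(x)⟩ = 0, and perturb v by L⁻¹ζ. Let Δ(x) be the diagonal entry of BL⁻¹ at x. Taking expectations removes the off-diagonal terms, and leaves

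$$\sum_x\big\langle D\,(Lv+\zeta)(Bv+\Delta\zeta)\big\rangle(x)\ \ge\ 0. \tag{20}$$

We must have Δ(x) > 0. To see this, take v to be the indicator of x. Let D(x) be 1 or ρ with equal probability, let ζ(x) = t(D(x)−⟨D(x)⟩), and let ζ vanish elsewhere. If Δ(x) < 0, the coefficient of t² in equation 20 is negative. If Δ(x) = 0, the left side is affine in t with slope α(x)Var D(x) > 0. Both are impossible.

Choosing D and ζ as in Lemma 1 now gives equation 9 with Δ in place of α. Normalize Δ to have mean one, and use the tests of section 3.5 with the actual letters. Every state is simple, so ε = 0. The values g = Bv/Δ in case 2 still include at most k nonzero numbers cᵢ, and their sum is the value in case 3. Equation 14 follows exactly as before.

For equation 13, the values u in case 2 satisfy Σu² ≤ 1/(d−ν+1). For any λ > 0, the cross terms in equation 7 therefore total at most

$$\lambda\sum_ic_i^2+\frac{(\rho+1)^2}{16\lambda\,(d-\nu+1)} .$$

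This bound is uniform over designs. Letting d → ∞ and then λ → 0 recovers equation 13 in the limit. Section 3.5.3 then contradicts the choice of ν. Hence no such design exists for any sufficiently large d, and we may also require 1/(d−ν+1) ≤ δ. QED.
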